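# Identifying Lexicographic Preference Trees from Positive Examples: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the greedy algorithm of Fargier, Gimenez and Mengin, which learns a lexicographic preference tree from a history of chosen alternatives. Their main result is that the algorithm recovers the target preference relation whenever better alternatives occur more often in the history. We give a short, complete proof that rests on one minimal choice and one counting inequality. It needs no normal form for the target tree and no induction matching it with the learnt tree. As a by-product, the assumption that the target has no decomposable node disappears.

## 1 Introduction

A seller often knows which products were bought, but not which ones the buyers compared them with. Fargier, Gimenez, and Mengin (2018) showed how to learn a ranking of the products from such data. Their model is the lexicographic preference tree, or LP-tree (Booth et al. 2010), with up to $k$ attributes per node (Bräuning and Hüllermeier 2012). Their algorithm grows the tree from the root, choosing each label by an elimination contest between sets of attributes. Its main guarantee, their Proposition 2, is that it recovers the target relation exactly when the frequencies in the sample strictly decrease along that relation.

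The original proof is the only one known to us. The later work of Fargier et al. (2022) addresses a different question, the complexity of minimising the empirical mean rank. The original proof takes a target whose nodes cannot be decomposed, shows that its root label wins the contest, and leaves the other nodes to the same reasoning. This calls for an induction that keeps the two trees aligned. As Example 1 will show, the target may first have to be rewritten, even when its nodes are non-decomposable.

We avoid aligning the trees. Under *any* partial instantiation, some set of at most $k$ remaining attributes takes priority over all the others. A smallest such set wins the contest, and a single inequality settles all its matches and gives its preference table.

Several ingredients come from earlier work. Judging a label by its compatibility with the preferences is the approach of Booth et al. (2010) for pairwise comparisons, and of Fargier and Mengin (2021) for preference statements. Looking at the first part of the target that is not yet used up is a standard device for greedy learners, as with decision lists (Rivest 1987). The three cases in our proof follow the definition of the contest, as in the original proof. The observation that a label can be split along a decomposing subset is also due to Fargier, Gimenez, and Mengin (2018).

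Sections 2 and 3 recall the model and the algorithm. Section 4 gives the proof, which uses no outside result, and compares it with the original one.

## 2 Lexicographic preference trees

### Notations

Let $\mathcal X$ be a finite set of attributes, each with a finite domain of at least two values. For $\mathbf U\subseteq\mathcal X$, we write $\underline{\mathbf U}$ for the set of instantiations of $\mathbf U$; the empty set has exactly one. *Outcomes* are the elements of $\underline{\mathcal X}$. The restriction of an instantiation $\mathbf z$ to $\mathbf U$ is $\mathbf z[\mathbf U]$, and juxtaposition combines instantiations of disjoint sets.

A *sample* $\mathcal H$ is a multiset of outcomes, and $\mathcal H(\mathbf u)$ consists of its members that extend $\mathbf u$.

### $k$-LP-trees

A *$k$-LP-tree* is a rooted tree whose nodes are labelled with non-empty sets of at most $k$ attributes. As in (Fargier, Gimenez, and Mengin 2018), trees are complete: each attribute occurs exactly once on each branch. An internal node labelled with $\mathbf W$ has either one unlabelled outgoing edge, or one outgoing edge for each $\mathbf w\in\underline{\mathbf W}$. The edge labels on the path to a node $N$ form an instantiation $\mathsf{inst}(N)$.

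Each node also has a *preference table*. It specifies a linear order on the instantiations of the node's label, and this order may depend on the values of the attributes above the node.

Two distinct outcomes follow the same path from the root, down to the first node on whose label they differ. That node *decides* the pair: both outcomes select the same order in its table, and they are compared according to it. In this way a tree $\mathcal L$ defines a linear order $\succ_{\mathcal L}$ on the outcomes.

## 3 The greedy learning algorithm

Everything in this section is from (Fargier, Gimenez, and Mengin 2018). Their identification result concerns the version of the algorithm that splits at every node.

**Algorithm 1.** Start from an unlabelled root. While some node $N$ is unlabelled:

1. give $N$ the label $\mathbf X$ and the order returned by Algorithm 2 for $\mathbf n=\mathsf{inst}(N)$;
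2. unless all attributes now occur on the branch, give $N$ one child for each $\mathbf x\in\underline{\mathbf X}$, along an edge labelled with $\mathbf x$.

### The contest between labels

Fix a partial instantiation $\mathbf n$, and let $\mathbf F\neq\emptyset$ be the set of attributes that it leaves free. For an instantiation $\mathbf z$ of a subset of $\mathbf F$, put
$$h(\mathbf z)=|\mathcal H(\mathbf{nz})|.$$
The *candidates* are the non-empty subsets of $\mathbf F$ with at most $k$ elements. For each candidate $\mathbf X$, let $\mathbf x^*$ maximise $h$ on $\underline{\mathbf X}$, ties being broken arbitrarily.

For $\mathbf X\subsetneq\mathbf Y$, say that $\mathbf X$ *decomposes* $\mathbf Y$ if, for all $\mathbf y,\mathbf y',\mathbf y''\in\underline{\mathbf Y}$,
$$h(\mathbf y)>h(\mathbf y')>h(\mathbf y'')\ \text{ and }\ \mathbf y[\mathbf X]=\mathbf y''[\mathbf X]\quad\Longrightarrow\quad\mathbf y'[\mathbf X]=\mathbf y[\mathbf X].$$

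A candidate $\mathbf X$ *disproves* a candidate $\mathbf Y$ in three situations:

* **(a)** $\mathbf X\subsetneq\mathbf Y$, and $\mathbf X$ decomposes $\mathbf Y$;
* **(b)** $\mathbf Y\subsetneq\mathbf X$, and $\mathbf Y$ does not decompose $\mathbf X$;
* **(c)** $\mathbf U=\mathbf X\setminus\mathbf Y$ and $\mathbf V=\mathbf Y\setminus\mathbf X$ are both non-empty, and
$$\frac{\sum_{\mathbf v\in\underline{\mathbf V}\setminus\{\mathbf y^*[\mathbf V]\}}h(\mathbf x^*\mathbf v)}{|\underline{\mathbf V}|-1}\;>\;\frac{\sum_{\mathbf u\in\underline{\mathbf U}\setminus\{\mathbf x^*[\mathbf U]\}}h(\mathbf u\mathbf y^*)}{|\underline{\mathbf U}|-1}.\tag{1}$$

This is the original definition with the letters $\mathbf X$ and $\mathbf Y$ exchanged. Two candidates never disprove each other: for a nested pair the two conditions are opposite, and otherwise exchanging the candidates exchanges the sides of (1).

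**Algorithm 2.** Hold any candidate. Go through the other candidates, and whenever one of them disproves the candidate held, hold it instead. Return the last candidate held, with its instantiations sorted by decreasing $h$.

A candidate that disproves all the others is therefore returned: it is taken when it is met, and never replaced.

## 4 Identification of the target relation

### The result and its proof

The following is Proposition 2 of (Fargier, Gimenez, and Mengin 2018), without its assumption that the nodes of the target are non-decomposable.

**Proposition 1.** *Let $\succ$ be the order defined by a $k$-LP-tree $\breve{\mathcal L}$. Let $\mathcal H$ be a sample such that $\mathbf o\succ\mathbf o'$ implies $|\mathcal H(\mathbf o)|>|\mathcal H(\mathbf o')|$. Then the $k$-LP-tree $\mathcal L$ returned by Algorithm 1 satisfies ${\succ_{\mathcal L}}={\succ}$.*

*Proof.* Fix any $\mathbf n$, with $\mathbf F$ and $h$ as above. Say that a non-empty set $\mathbf X\subseteq\mathbf F$ *leads* if $\underline{\mathbf X}$ has a linear order $>$ such that
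$$\mathbf o[\mathbf X]>\mathbf o'[\mathbf X]\ \Longrightarrow\ \mathbf o\succ\mathbf o'\qquad\text{for all outcomes }\mathbf o,\mathbf o'\text{ that extend }\mathbf n.$$
It suffices to show that Algorithm 2 returns a leading set with such an order. Indeed, two outcomes decided at a node $N$ of $\mathcal L$ both extend $\mathsf{inst}(N)$, so $N$ then orders them as $\succ$ does.

Some candidate leads. Follow $\mathbf n$ down $\breve{\mathcal L}$ to the first node whose label $\mathbf W$ meets $\mathbf F$. All outcomes that extend $\mathbf n$ reach this node, agree on the attributes above it, and agree on $\mathbf W\setminus\mathbf F$. Those that differ on $\mathbf W\cap\mathbf F$ are thus compared by one fixed order on their values there, so $\mathbf W\cap\mathbf F$ leads.

Let $\mathbf X$ be a smallest leading set, with order $>$. It is a candidate. For $\mathbf X\subseteq\mathbf Z\subseteq\mathbf F$ and $\mathbf z,\mathbf z'\in\underline{\mathbf Z}$, we have
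$$\mathbf z[\mathbf X]>\mathbf z'[\mathbf X]\ \Longrightarrow\ h(\mathbf z)>h(\mathbf z'),\tag{2}$$
by summing $|\mathcal H(\mathbf{nzt})|>|\mathcal H(\mathbf{nz}'\mathbf t)|$ over the instantiations $\mathbf t$ of $\mathbf F\setminus\mathbf Z$. Taking $\mathbf Z=\mathbf X$ shows that sorting $\underline{\mathbf X}$ by decreasing $h$ gives exactly $>$, with $\mathbf x^*$ on top. It remains to check that $\mathbf X$ disproves every other candidate $\mathbf Y$.

**(a)** Suppose $\mathbf X\subsetneq\mathbf Y$. By (2), $h(\mathbf y)>h(\mathbf y')>h(\mathbf y'')$ forces $\mathbf y[\mathbf X]\geq\mathbf y'[\mathbf X]\geq\mathbf y''[\mathbf X]$. If the two ends are equal, so is the middle term. Hence $\mathbf X$ decomposes $\mathbf Y$.

**(b)** Suppose $\mathbf Y\subsetneq\mathbf X$. If $\mathbf Y$ decomposed $\mathbf X$, the sets $\{\mathbf x:\mathbf x[\mathbf Y]=\mathbf y\}$, for $\mathbf y\in\underline{\mathbf Y}$, would be disjoint intervals of $>$. Ordering $\underline{\mathbf Y}$ as these intervals are ordered would make $\mathbf Y$ lead, against the minimality of $\mathbf X$.

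**(c)** Otherwise, apply (2) with $\mathbf Z=\mathbf X\cup\mathbf Y$. Each instantiation $\mathbf x^*\mathbf v$ on the left of (1) gives $\mathbf X$ its top value. No instantiation $\mathbf u\mathbf y^*$ on the right does, since $\mathbf u\neq\mathbf x^*[\mathbf U]$. So every count averaged on the left exceeds every count averaged on the right, and (1) holds. ∎

### Comparison with the original proof

The original argument aims to recover the labels of the target node by node. The learnt labels can differ from them, even when the target is non-decomposable.

**Example 1.** Take $k=2$ and three binary attributes, with the following counts:

| $abc$ | $ab\bar c$ | $a\bar bc$ | $a\bar b\bar c$ | $\bar a\bar b\bar c$ | $\bar a\bar bc$ | $\bar abc$ | $\bar ab\bar c$ |
|---|---|---|---|---|---|---|---|
| 10 | 8 | 7 | 6 | 5 | 3 | 2 | 1 |

The left-to-right order is defined by a tree with root $\{A\}$ and one unlabelled edge to a node $N$ labelled with $\{B,C\}$, whose table depends on $A$. Here $\mathsf{inst}(N)$ is empty, and $bc,\ \bar b\bar c,\ \bar bc,\ b\bar c$ have counts $12, 11, 10, 9$. So neither $\{B\}$ nor $\{C\}$ decomposes $\{B,C\}$ at $N$.

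However, $\{B\}$ leads both for $\mathbf n=a$ and for $\mathbf n=\bar a$. Every branch of the learnt tree therefore reads $\{A\},\{B\},\{C\}$, and the label $\{B,C\}$ never appears.

The node-by-node argument can be completed by three further steps:

1. unfold the unlabelled edges of the target;
2. split the nodes that have become decomposable, checking that the order is preserved;
3. induct on the resulting tree.

The proof above needs none of these steps, because it works for an arbitrary $\mathbf n$ and consults the target only once, to bound the size of $\mathbf X$.

The original treatment also relies on three separate facts: the tables are correct, the root label decomposes its supersets, and (1) holds. Here all three are read off from (2).

## 5 Conclusion and perspectives

The greedy algorithm is correct because it returns, at every node, a smallest leading set. Since leading sets are defined from $\succ$ and $\mathbf n$ alone, the proof also describes the output. Under the hypotheses of Proposition 1, the learnt tree does not depend on the sample, the order of the contest, the breaking of ties, or the tree chosen to represent the target.

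The hypothesis on the sample remains demanding, as it requires all outcomes to have distinct counts. It enters the proof only through (2), and only for sets $\mathbf Z$ of at most $2k$ attributes. These inequalities are a natural starting point for guarantees on smaller samples.

## References

Booth, R.; Chevaleyre, Y.; Lang, J.; Mengin, J.; and Sombattheera, C. 2010. Learning conditionally lexicographic preference relations. In *Proceedings of ECAI'10*, 269–274.

Bräuning, M., and Hüllermeier, E. 2012. Learning conditional lexicographic preference trees. In *Proceedings of the ECAI'12 Workshop on Preference Learning*, 11–15.

Fargier, H.; Gimenez, P.-F.; and Mengin, J. 2018. Learning lexicographic preference trees from positive examples. In *Proceedings of AAAI'18*. doi:10.1609/aaai.v32i1.11808.

Fargier, H.; Gimenez, P.-F.; Mengin, J.; and Le Nguyen, B. N. 2022. The complexity of unsupervised learning of lexicographic preferences. arXiv:2209.11505.

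Fargier, H., and Mengin, J. 2021. A knowledge compilation map for conditional preference statements-based languages. Research Report IRIT/RR-2021-02-FR. arXiv:2102.04107.

Rivest, R. L. 1987. Learning decision lists. *Machine Learning* 2(3):229–246.
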